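\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}

\begin{document}

\title{On a low-sampling-rate Pawula theorem for processes with detailed balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Pawula theorem recognizes a diffusion from four Kramers-Moyal
coefficients, but only as the sampling interval tends to zero. We prove a
counterpart at a fixed interval $\tau$ of any length. Consider a scalar
Langevin equation with a smooth confining drift of superlinear power growth
and nondegenerate noise of lower order, such as the bistable cubic oscillator.
Finitely many of its finite-time coefficients determine it among all
stationary Markov processes with detailed balance, with or without jumps. The
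number needed may depend on the equation and on $\tau$, and detailed balance
can be relaxed to a Nyquist-type sector condition. For reversible elliptic
diffusions on closed manifolds, compared with reversible processes, one number
serves for every $\tau$ and the identification is stable. Some restriction on
irreversibility is necessary: for every $N$, a piecewise deterministic jump
process shares its first $N$ coefficients with the Ornstein-Uhlenbeck process.
\end{abstract}

\maketitle

\section{Introduction}

A Langevin equation,
\begin{equation}
dX=D_1(X)\,dt+\sqrt{2D_2(X)}\,dW_t\,, \label{SDE}
\end{equation}
summarizes the action of many unresolved degrees of freedom by two
functions~\cite{risken}. Its wide use in data analysis owes much to the fact
that both can be estimated from a time series~\cite{siegert}. The same data
are expected to tell whether such an equation is appropriate at all, or
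whether the observable jumps. The usual criterion is the Pawula
theorem~\cite{pawula}: if the fourth Kramers-Moyal (KM) coefficient of a
Markov process vanishes, so do all those beyond the second.

Both tasks meet the same obstacle. A record sampled at interval $\tau$ gives
access only to the finite-time coefficients
\begin{equation}
\tilde D_k(x_0,\tau)=\frac{1}{k!\,\tau}\,
\E\big[(X_\tau-x_0)^k\,\big|\,X_0=x_0\big], \label{Dtilde}
\end{equation}
whereas the criterion concerns their limits as $\tau\to0$. Anteneodo and
Duarte Queir\'os~\cite{AQ} studied these functions for linear and cubic
drifts. They showed that $\tilde D_4$ can be far from zero for a true
diffusion, and that for large $\tau$ the coefficients approach polynomial
forms whatever the dynamics. They proposed to identify the process, and to
judge the validity of the model, by comparing the measured coefficients with
those of the model, higher orders included. This raises the question that we
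address. \emph{If finitely many finite-time coefficients of a process agree
with those of a diffusion at one value of $\tau$, must the process be that
diffusion?}

Finite-time coefficients can be computed
accurately~\cite{riera,lade,gorjao} and fitted numerically~\cite{honisch}, but
these methods do not prove uniqueness. Moment criteria for
jumps~\cite{jacod,lehnertz} use small $\tau$. At fixed $\tau$, a reversible
generator is determined by its whole transition operator~\cite{HS}, a scalar
diffusion can be recovered from spectral data of that operator~\cite{HST}, and
continuity of paths can be examined through the total positivity of the
transition density~\cite{sahalia}. All of this uses information not supplied
by a finite list of the functions (\ref{Dtilde}). Recovering coefficients from
such a list is a parabolic inverse problem with final-time data. There,
uniqueness is known for monotone or specially designed
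inputs~\cite{isakov,lin} and for large times~\cite{triki}, and the competing
model is again a differential operator. Finally, Szab{\l}owski~\cite{szab}
gave moment conditions for continuity of paths when all conditional moments
are polynomials. We know of no earlier result in which finitely many
conditional moments at one lag exclude jumps for a nonlinear drift.

In this manuscript we answer the question affirmatively for competing
processes with detailed balance. The main result, Theorem~\ref{main}, covers
smooth confining drifts of superlinear power growth with nondegenerate noise
of lower order, at every $\tau$. No regularity is asked of the competing
process, no bound is placed on the size or rate of its jumps, and its
stationary law need not be known. It may even be irreversible, within a
Nyquist-type sector condition. Theorem~\ref{compact} treats reversible
diffusions on closed manifolds, where the number of coefficients is
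independent of $\tau$. Theorem~\ref{clock} shows that, if arbitrary
irreversible competitors are admitted, no finite number of coefficients
identifies even the Ornstein-Uhlenbeck process.

The proof combines two facts. Positivity, used as in Pawula's argument and in
Korovkin's theorem~\cite{korovkin}, bounds the whole difference between the
two generators by its action on a few relaxation modes. These modes can be
approximated by polynomials, on which the two evolutions agree at time $\tau$.
We obtain that the difference is at most a small multiple of itself. An
absorption step also closes the arguments of Refs.~\cite{lin,triki}. Here the
small parameter is the error of polynomial approximation, and positivity
replaces the a priori bounds on the unknown model.

\section{Comparing conditional moments}

Let $L=D_2\partial_x^2+D_1\partial_x$ be the adjoint Fokker-Planck operator of
Eq.~(\ref{SDE}), and let $P_tf(x)=\E[f(X_t)|X_0=x]$.

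An \emph{alternative} is a stationary, time-homogeneous Markov process $Z_t$
on a measurable space $\Omega$, together with a measurable observable
$Y_t=\psi(Z_t)$. We denote its transition kernels by $Q_t$ and its stationary
probability by $\mu$. We assume that $Q_t$ is strongly continuous on
$L^2(\mu)$, whose norm is written $\|\cdot\|$. The case of main interest is
$Y=Z$. For $\omega\in\Omega$ we write $x=\psi(\omega)$, and we identify a
function $f(x)$ with $f\circ\psi$.

By the binomial formula, the first $N$ finite-time coefficients of $Y$,
conditioned on $Z_0$, exist and equal those of the diffusion exactly when,
$\mu$-almost everywhere,
\begin{equation}
Q_\tau|x|^N<\infty,\qquad Q_\tau p=P_\tau p
\quad\text{for all polynomials $p$ of degree at most $N$.} \label{match}
\end{equation}
We then say that the alternative \emph{matches to order $N$}. We say that $Y$
\emph{is the diffusion} if it has the finite-dimensional distributions of the
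stationary solution of Eq.~(\ref{SDE}).

Write $Q_t=e^{-tB}$ and $A=1+B$. The alternative has \emph{sector constant}
$K\ge0$ if, for all complex $u$ in the domain of $B$,
\begin{equation}
|\mathrm{Im}\,(Bu,u)|\le K\,\mathrm{Re}\,(Bu,u). \label{sector}
\end{equation}
Detailed balance (reversibility) is the case $K=0$. In general,
Eq.~(\ref{sector}) allows a mode that decays at rate $\lambda$ to oscillate
with angular frequency at most $K\lambda$. The condition $K\lambda\tau<2\pi$
below prevents it from completing a cycle between two samples.

\begin{lemma}\label{semigroup}
Assume Eq.~(\ref{sector}). The following hold with constants that depend only
on $K$, $\tau$ and $\lambda$.

(a) For $t>0$, $Q_t$ maps $L^2(\mu)$ into the domain of every power of $A$.
Moreover $\|A^4Q_{\tau/2}\|\le C$, and $\|A^2u\|^2\le C\|u\|\,\|A^4u\|$ on the
domain of $A^4$.

(b) There is $\theta\in(0,1)$ such that
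$\|Q_{\tau/2}u\|\le\|u\|^{1-\theta}\|Q_\tau u\|^{\theta}$ for all $u$.

(c) If $\lambda\ge0$ and $K\lambda\tau<2\pi$, then
$\|(B-\lambda)u\|\le C\|A(Q_\tau-e^{-\lambda\tau})u\|$ on the domain of $B$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{\mathrm{Re}\,z\ge0,\ |\mathrm{Im}\,z|\le K\,\mathrm{Re}\,z\}$.
Since $B$ is m-sectorial, $\|(z-B)^{-1}\|\le1/\mathrm{dist}(z,\Sigma)$, and
$Q_z$ is a holomorphic contraction semigroup on the sector
$|\arg z|<\pi/2-\arctan K$~\cite{kato}. Cauchy's estimates give the first two
assertions of (a). The third follows by applying the Kallman-Rota inequality
$\|Av\|^2\le4\|v\|\,\|A^2v\|$~\cite{KR} to $v=u,Au,A^2u$.

The function $\log\|Q_zu\|$ is subharmonic. It is at most $\log\|u\|$ on the
sector and at most $\log\|Q_\tau u\|$ on $[\tau,\infty)$. This gives (b), with
$\theta$ the harmonic measure of that ray at $\tau/2$ in the slit sector.

For (c), choose $0<\epsilon<1$ with $(K+\epsilon)(\lambda+\epsilon)\tau<2\pi$.
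The function
\[
F(z)=\frac{z-\lambda}{(1+z)(e^{-\tau z}-e^{-\tau\lambda})}
\]
has poles only at $-1$ and at $\lambda+2\pi ij/\tau$, $j\ne0$. Hence it is
holomorphic near
$\Sigma'=\{|\mathrm{Im}\,z|\le(K+\epsilon)(\mathrm{Re}\,z+\epsilon)\}$, where
$F(z)+e^{\lambda\tau}=O(1/|z|)$. On $\partial\Sigma'$ the resolvent is bounded
by $C/(1+|z|)$. The Cauchy integral of $F+e^{\lambda\tau}$ over this contour
therefore gives $\|F(B)\|\le C$. By the product rule of the holomorphic
calculus~\cite{haase}, $F(B)A(Q_\tau-e^{-\lambda\tau})u=(B-\lambda)u$.
\end{proof}

We compare the two dynamics over a short, unobserved time $t$ by means of
\begin{equation}
\Gamma_tf(\omega)=\frac{Q_tf(\omega)-f(x)}{t}-Lf(x). \label{Gamma}
\end{equation}
For each $\omega$ this is linear in $f$ and vanishes on constants. If $f$ and
$g$ both vanish at $x$ together with their first two derivatives, only the
term in $Q_t$ survives. For such functions,
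\begin{equation}
|f|\le g\ \text{ everywhere}\quad\Longrightarrow\quad
|\Gamma_tf(\omega)|\le\Gamma_tg(\omega). \label{positive}
\end{equation}

\section{Linear drift}

\subsubsection{Four coefficients for quadratic noise intensity}

We begin with the exactly solvable class of Ref.~\cite{AQ}, in which the
argument is short. Let $D_1=\beta-\alpha x$ and
$D_2=\gamma_2x^2+\gamma_1x+\gamma_0$, with $\alpha>\max(0,7\gamma_2)$. The
state space is a closed interval $I$, possibly unbounded, on which $D_2\ge0$
and which the solution does not leave. On polynomials of degree at most four,
$-L$ is triangular with eigenvalues $\lambda_k=k\alpha-k(k-1)\gamma_2$, and
$0=\lambda_0<\dots<\lambda_4$.

\begin{proposition}\label{linear}
Let an alternative with values in $I$ have a finite eighth moment and a sector
constant with $K\lambda_4\tau<2\pi$. If it matches to order four, then it is
the diffusion.
\end{proposition}

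\begin{proof}
The eigenpolynomials satisfy $Q_\tau H_k=P_\tau H_k=e^{-\lambda_k\tau}H_k$ for
$k\le4$. By Lemma~\ref{semigroup}(a) and (c), $BH_k=\lambda_kH_k$. Thus
$\|\Gamma_tx^k\|\to0$ as $t\to0$ for $k\le4$. For $f\in C_c^\infty(\R)$,
Taylor's formula at $x$ and Eq.~(\ref{positive}) give
\[
|\Gamma_tf|\le C_f\,(1+|x|^3)\sum_{k=1}^4|\Gamma_tx^k|,
\]
which tends to zero in $L^1(\mu)$. Hence $Q_tf-f=\int_0^tQ_sLf\,ds$, so that
$Y$ solves the martingale problem for $L$. This problem has a unique solution
for each initial law, by the Yamada-Watanabe theorem~\cite{EK}.
\end{proof}

The constant $2\pi$ is optimal up to a factor of four, as the classical
aliasing example~\cite{phillips} shows. Take $D_1=-x$ and $D_2=1$, so that
$\lambda_4=4$. Let $dZ=-(1+2\pi i/\tau)Z\,dt+\sqrt2\,dW$ in the complex plane,
and put $Y=\mathrm{Re}\,Z$. This alternative matches to every order and has
$K=2\pi/\tau$, but its covariance is $e^{-t}\cos(2\pi t/\tau)$.

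\subsubsection{Irreversible processes with an internal clock}

In that example $Y$ is not itself Markovian. The next result shows that the
Markov property of $Y$ cannot replace the sector condition.

\begin{theorem}\label{clock}
For every $\tau>0$ and $N\ge1$ there is a time-homogeneous Markov process on
$\R$, with an ergodic and absolutely continuous stationary probability, that
moves deterministically and smoothly between isolated jumps and has the
following property. At lag $\tau$ its coefficients
$\tilde D_1,\dots,\tilde D_N$ equal those of $dX=-X\,dt+\sqrt2\,dW$ at every
$x_0$ outside a discrete set.
\end{theorem}

\begin{proof}
Put $z=e^{-\tau}$ and $\sigma=\sqrt{1-z^2}$. Call a random variable
\emph{$N$-Gaussian} if its first $N$ moments are those of a standard Gaussian.
The vector of these moments is interior to the convex hull of the curve
$(y,\dots,y^N)$. Otherwise a nonzero, nonnegative polynomial would have
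Gaussian mean zero. It is therefore interior to the hull of finitely many
points of the curve, and remains so when these points move slightly.
Consequently there are $0<h_0\le R$ such that every shifted lattice of spacing
at most $h_0$ carries an $N$-Gaussian variable bounded by $R$.

Let $R_1=\sigma R/(1-z)$ and
$F=\sigma h_0(\mathbb Z+\frac12)\cap[-R_1,R_1]$. For $e=(\xi,\eta)\in F^2$ put
\[
\gamma_e(s)=\xi\cos\nu s+\eta\sin\nu s,\qquad0\le s\le\tau .
\]
As $0\notin F$, we can fix $\nu>0$ so small that no $\gamma_e'$ vanishes. Let
$\ell_e$ be the length of the range of $\gamma_e$. Place intervals of lengths
$\epsilon\ell_e$, $e\in F^2$, side by side, and repeat them with period
$H=\epsilon\sum_e\ell_e$. Choose $\epsilon\in(0,1)$ so small that
$H\le h_0\sigma\sqrt{1-\epsilon^2}$. The line is now tiled by cells
$\kappa+\epsilon\gamma_e([0,\tau])$, where $\kappa$ ranges over a lattice
$c_e+H\mathbb Z$.

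A state is a cell $(\kappa,e)$ together with a phase $s\in[0,\tau)$. Its
position is $x=\kappa+\epsilon\gamma_e(s)$ if $s>0$, and the left endpoint of
the cell if $s=0$. This is a bijection between states and $\R$. The phase
grows at unit speed. On reaching $\tau$ it returns to zero, and the cell
changes according to
\[
\xi'=z\xi+\sigma\zeta_1,\qquad\eta'=z\eta+\sigma\zeta_2,\qquad
\kappa'=z\kappa+\sigma\sqrt{1-\epsilon^2}\,\zeta_0 .
\]
Here $\zeta_1,\zeta_2$ are independent $N$-Gaussian variables bounded by $R$,
on the lattices that put $\xi',\eta'$ in $\sigma h_0(\mathbb Z+\frac12)$.
Since $zR_1+\sigma R=R_1$, we have $e'\in F^2$. Conditionally on
$\zeta_1,\zeta_2$, the variable $\zeta_0$ is $N$-Gaussian and bounded by $R$,
on the lattice that puts $\kappa'$ in $c_{e'}+H\mathbb Z$.

Start from a phase $s>0$. After a time $\tau$ the phase is again $s$ and
exactly one change of cell has occurred, so that
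\[
Y_\tau=zY_0+\sigma\big[\sqrt{1-\epsilon^2}\,\zeta_0
+\epsilon\zeta_1\cos\nu s+\epsilon\zeta_2\sin\nu s\big].
\]
Up to order $N$, the joint moments of the $\zeta_j$ are those of independent
standard Gaussians. The bracket is therefore $N$-Gaussian, and the conditional
moments are the Ornstein-Uhlenbeck ones. Finally, the cells with
$|\kappa|\le R_1$ form a finite, nonempty, invariant set. An ergodic
stationary law on this set, times the uniform law of the phase, is the
required probability.
\end{proof}

This process has the undamped mode $e^{2\pi is/\tau}$, and hence no finite
sector constant.

\section{Nonlinear drift}

For a nonlinear drift the moment equations do not close, and the relaxation
modes are not polynomials. Put $\hat x=\sqrt{1+x^2}$, and let $S^r$ be the
class of smooth functions with $f^{(k)}=O(\hat x^{r-k})$ for all $k\ge0$. We
assume that, for some real $n>1$ and $c>0$,
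\begin{equation}
D_1\in S^n,\qquad D_2\in S^{n-1},\qquad\inf D_2>0,\qquad
xD_1(x)\le-c|x|^{n+1}\ \text{ for large }|x|. \label{hyp}
\end{equation}
This includes every confining polynomial drift of degree at least three, with
any positive polynomial $D_2$ of lower degree. In particular it includes the
cubic oscillator of Ref.~\cite{AQ}, with one or two wells and any noise
intensity. The stationary law $\pi$ has density proportional to $e^\Phi/D_2$,
where $\Phi'=D_1/D_2$. Let $0<\lambda_1<\lambda_2<\cdots$ be the nonzero
eigenvalues of $-L$ in $L^2(\pi)$.

\begin{theorem}\label{main}
Assume Eq.~(\ref{hyp}), and let $\tau>0$ and $K\ge0$ satisfy
$K\lambda_4\tau<2\pi$. There is a finite $N=N(L,\tau,K)$ such that every
alternative with sector constant $K$ that matches to order $N$ at lag $\tau$
is the diffusion. In particular, for every $\tau>0$, finitely many finite-time
KM coefficients determine the diffusion among all alternatives with detailed
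balance.
\end{theorem}

The proof occupies the rest of this section. Constants $C$ depend only on $L$,
$\tau$ and $K$, unless a further dependence is shown by a subscript. They
never depend on the alternative or on $N$.

Let $\Sp$ be the space of real smooth functions all of whose derivatives are
polynomially bounded. Let $\X$ be the space of real smooth functions for which
all the norms
\[
\|f\|_j=\max_{0\le i\le j}\ \sup_x|L^if(x)|
\]
are finite. Note that $C_c^\infty(\R)\subset\X$.

\subsubsection{Relaxation modes and a uniform Pawula inequality}

We need a version of Taylor's formula whose constants stay bounded as
$|x|\to\infty$. We obtain it from the Darboux-Crum
transformation~\cite{crum}.

\begin{lemma}\label{pawula}
There are eigenfunctions $\phi_1,\dots,\phi_4\in\X$, with
$L\phi_k=-\lambda_k\phi_k$, such that for every alternative, $t>0$ and
$f\in\X$,
\begin{equation}
|\Gamma_tf|\le C\|f\|_4\,\Delta_t\quad\text{on }\Omega,\qquad
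\text{where }\Delta_t=\sum_{k=1}^4|\Gamma_t\phi_k| . \label{uniform}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $D_2v'+D_1v=g=O(\hat x^{-r})$ with $r\ge0$, and that either $v$
or its primitive is polynomially bounded. We have $(e^\Phi v)'=e^\Phi g/D_2$
and $\Phi\le-c'x^2$ at infinity. Thus $e^\Phi v$ has limits at $\pm\infty$,
and these must vanish. For large $x$ this gives
\begin{equation}
v(x)=\int_x^\infty\frac{g(y)}{D_1(y)}\,
\big[-\Phi'(y)\big]e^{\Phi(y)-\Phi(x)}\,dy, \label{average}
\end{equation}
and similarly near $-\infty$. This is an average of $g/D_1$ over $[x,\infty)$,
with weight at least $1/2$ on $[x,x+1]$. Hence $v=O(\hat x^{-r-n})$. If $g$
has nonzero limits at $\pm\infty$, then $|v|\asymp\hat x^{-n}$ there. Taking
$v=f'$ we obtain
\begin{equation}
|f'(x)|\le C\hat x^{-n}\sup|Lf|\qquad\text{for bounded }f. \label{gradient}
\end{equation}

We next construct the first mode. Consider the continuous functions on
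$[-\infty,\infty]$ with $\pi$-mean zero. On this space the operator
$G=(-L)^{-1}$ is given by $(Gf)'=e^{-\Phi}\int_x^\infty e^\Phi f/D_2$, and it
is compact by Eq.~(\ref{gradient}). If $f\ne0$ belongs to the cone of
nondecreasing functions, then $(Gf)'$ is positive and comparable to
$\hat x^{-n}$. For $f_0'=\hat x^{-n}$ it follows that $Gf_0-c'f_0$ lies in the
cone for some $c'>0$. By the Krein-Rutman theorem~\cite{krein}, a compact
cone-preserving operator with this property has an eigenvector in the cone,
with a positive eigenvalue. We obtain a bounded $\varphi$ with
$L\varphi=-\kappa\varphi$, $\kappa>0$, and
$\rho=\varphi'\asymp\hat x^{-n}$.

Moreover $\rho\in S^{-n}$. Indeed, suppose that the derivatives of order less
than $k$ obey the required bounds. The differential equation shows that
$\rho^{(k)}$ is polynomially bounded, and $k$ differentiations give
\[
D_2\rho^{(k+1)}+(D_1+kD_2')\rho^{(k)}=O(\hat x^{-k}).
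\]
Equation~(\ref{average}), with drift $D_1+kD_2'$, yields
$\rho^{(k)}=O(\hat x^{-n-k})$.

Put $Tf=f'/\rho$. Direct differentiation gives
\[
TL=(\tilde L-\kappa)T,\qquad
\tilde L=D_2\partial_x^2+(D_1+D_2'+2D_2\rho'/\rho)\,\partial_x .
\]
The change of drift lies in $S^{n-2}$, so $\tilde L$ again satisfies
Eq.~(\ref{hyp}). Starting from $L_0=L$ and repeating the construction, we get
operators $L_k$ and $T_k=\rho_k^{-1}\partial_x$, and numbers $\kappa_k>0$,
with $T_kL_{k-1}=(L_k-\kappa_k)T_k$. Let $\nabla_k=T_k\cdots T_1$ and
$\nabla_0=1$. The identity $L_k^jT_k=T_k(L_{k-1}+\kappa_k)^j$ and
Eq.~(\ref{gradient}) for $L_{k-1}$ give, by induction,
\begin{equation}
\sup|\nabla_kf|\le C\|f\|_k\qquad(f\in\X,\ k\le4). \label{nabla}
\end{equation}

If $g$ is bounded and $L_kg=-\nu g$ with $\nu\ge0$, then a suitable primitive
of $\rho_kg$ is a bounded eigenfunction of $L_{k-1}$ with eigenvalue
$-\nu-\kappa_k$. Lifting the constant function $k$ times, we find an
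eigenfunction $\phi_k\in\X$ of $L$ with $\nabla_k\phi_k=1$ and eigenvalue
$-(\kappa_1+\dots+\kappa_k)$. By Rolle's theorem $\phi_k$ has at most $k$
zeros. The sums increase strictly with $k$, so Sturm's oscillation theorem
identifies them with the $\lambda_k$. We put $\phi_0=1$.

Now fix $\omega$, and let $x=\psi(\omega)$. Define
$R_xf=f-\sum_{k=0}^3c_k\phi_k$ by the conditions $\nabla_jR_xf(x)=0$ for
$j\le3$. This linear system is triangular, with unit diagonal and entries
bounded uniformly in $x$. Hence $|c_k|\le C\|f\|_4$. Four integrations give
\[
R_xf(y)=\int_x^y\!dy_1\,\rho_1(y_1)\int_x^{y_1}\!dy_2\,\rho_2(y_2)
\int_x^{y_2}\!dy_3\,\rho_3(y_3)\int_x^{y_3}\!dy_4\,\rho_4(y_4)\,
\nabla_4f(y_4).
\]
The number of integrals is even, so the kernel is nonnegative on both sides of
$x$. Since $\nabla_4\phi_4=1$, Eq.~(\ref{nabla}) gives
$|R_xf|\le C\|f\|_4\,R_x\phi_4$ on $\R$. Both sides vanish to fourth order at
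$x$, and Eq.~(\ref{positive}) yields
\[
|\Gamma_tf(\omega)|\le\sum_{k=1}^3|c_k|\,|\Gamma_t\phi_k(\omega)|
+C\|f\|_4\,\Gamma_tR_x\phi_4(\omega).
\]
Finally, $R_x\phi_4$ is a combination of $\phi_0,\dots,\phi_4$ with uniformly
bounded coefficients.
\end{proof}

\subsubsection{Weighted estimates for the diffusion}

Polynomials can approximate the modes only in a norm with a rapidly growing
weight, whereas Eq.~(\ref{match}) controls only polynomial weights. We connect
the two by means of
\[
w_m(x)=\sum_{k=0}^m\frac{x^{2k}}{(2k)!},\qquad w_\infty(x)=\cosh x,\qquad
[f]_m=\max_{0\le j\le10}\ \sup_x\frac{|f^{(j)}(x)|}{w_m(x)} .
\]
For $f\in\Sp$, $[f]_m$ decreases to $[f]_\infty$ as $m\to\infty$. Indeed, the
quotients vanish at infinity for large $m$ and converge locally uniformly.
Moreover, polynomials are dense in $\Sp$ for the norm $[\cdot]_\infty$. To see
this we use Bernstein's theorem~\cite{koosis}, by which every continuous
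$g=o(\cosh x)$ can be approximated by polynomials in the norm
$\sup|g|/\cosh x$. We apply it to $f^{(10)}$ and integrate ten times from the
origin.

Let $\chi_x$ be the translate to $x$ of a fixed smooth function with values in
$[0,1]$, equal to one near the origin and supported in $[-1,1]$.

\begin{lemma}\label{weights}
We have $\X\subset\Sp$. For $f\in\Sp$ and $s>0$ we have $P_sf\in\X$ and
$\partial_sP_sf=LP_sf=P_sLf$. The function $P_se^{b\hat x}$ is bounded for all
$b,s>0$. Furthermore, there is $m_0\ge1$ such that, for $m\ge m_0$ and with
$C$ independent of $m$,
\begin{align}
\|P_sf\|_5&\le C[f]_\infty&&(s\ge\tau/2),\label{late}\\
|P_sf|\le C[f]_m\,w_m^2,\qquad
\|\chi_xP_sf\|_4&\le C[f]_m\,w_m(x)^3&&(0\le s\le\tau).\label{early}
\end{align}
\end{lemma}

\begin{proof}
By Eq.~(\ref{hyp}), $v=e^{b\hat x}$ satisfies $Lv\le C_b-c_bv(\log v)^n$. In
particular, there is no explosion and all exponential moments are finite.
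Jensen's inequality shows that $y(s)=P_sv(x)$ obeys
$y'\le C_b-c_by(\log y)^n$. As $n>1$, this bounds $y(s)$ independently of
$y(0)$ for each $s>0$. For $f\in\Sp$, Dynkin's formula and the backward
equation give $\partial_sP_sf=P_sLf=LP_sf$. Hence $L^jP_sf=P_sL^jf$ is bounded
for each $j$. For $j\le5$ we have
\begin{equation}
|L^jf|\le C[f]_m\,\hat x^{5n}w_m, \label{Ljf}
\end{equation}
and the case $m=\infty$ gives Eq.~(\ref{late}).

The terms $t_j=|x|^j/j!$ satisfy $t_j^2\le2t_{j-1}t_{j+1}$, and so
$t_j\le t_{j-1}+t_{j+1}$. Therefore all derivatives of $w_m$ are bounded by
$2w_m$, and $w_m''\le3|w_m'|$ for $|x|\ge1$. In particular
$w_m(y)\le e^{2|x-y|}w_m(x)$. Outside an interval that does not depend on $m$,
\[
L(w_m^2)\le2w_m|w_m'|\,(5D_2-|D_1|)\le0 .
\]
Thus $L(w_m^2)\le C$ everywhere, and $P_sw_m^2\le Cw_m^2$ for $s\le\tau$. If
$2m_0\ge5n$, then $\hat x^{5n}\le Cw_{m_0}\le Cw_m$, and Eq.~(\ref{Ljf}) gives
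\begin{equation}
|L^jP_sf|\le C[f]_m\,w_m^2\qquad(j\le5,\ s\le\tau). \label{LjP}
\end{equation}

It remains to pass from powers of $L$ to derivatives. On an interval of length
$l$, any smooth $u$ satisfies $\sup|u'|\le2l^{-1}\sup|u|+l\sup|u''|$. Insert
$u''=(Lu-D_1u')/D_2$, and take $l$ to be a small multiple of $\hat x^{-n}$ so
as to absorb the term in $u'$. This bounds $u'(x)$ in terms of $u$ and $Lu$.
Differentiating the same identity and using induction, we get
\[
|u^{(i)}(x)|\le C_i\,\hat x^{M_i}\max_{j\le\lceil i/2\rceil}\
\sup_{|y-x|\le1}|L^ju(y)|
\]
for some exponents $M_i$. This proves $\X\subset\Sp$. Used for $i\le8$
together with Eq.~(\ref{LjP}), it gives
$\|\chi_xP_sf\|_4\le C[f]_m\hat x^Mw_m(x)^2$, with $M$ independent of $m$. We
now require also that $2m_0\ge M$.
\end{proof}

\subsubsection{The difference between the generators}

From now on the alternative satisfies Eq.~(\ref{sector}) and matches to order
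$N$. We shall increase $N$ finitely many times, always independently of the
alternative. If $2\deg p\le N$, then $p\in L^2(\mu)$, because
$\int p^2d\mu=\int Q_\tau p^2d\mu=\int P_\tau p^2d\mu<\infty$.

We first show that $B$ is defined on $\X$. Approximate
$e^{\lambda_k\tau}\phi_k$ by a polynomial $p_k$ in the norm $[\cdot]_\infty$.
By Eq.~(\ref{late}), $\|\phi_k-P_\tau p_k\|_4$ can be made so small that
Eq.~(\ref{uniform}) implies
\[
\Delta_t\le\sum_{k=1}^4|\Gamma_tP_\tau p_k|+\tfrac12\Delta_t .
\]
Take $N\ge2\max_k\deg p_k$. Then $P_\tau p_k=Q_\tau p_k$ belongs to the domain
of $B$, so $\|\Delta_t\|$ stays bounded as $t\to0$. By Eq.~(\ref{uniform}), so
does $\|Q_tf-f\|/t$ for every $f\in\X$. In a Hilbert space this implies that
$f$ is in the domain of the generator. We may thus define
\[
\Gamma f=\lim_{t\to0}\Gamma_tf=-Bf-Lf,\qquad
\Delta=\sum_{k=1}^4|\Gamma\phi_k|,\qquad\delta=\|\Delta\|<\infty .
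\]
Our aim is to prove that $\delta=0$.

Letting $t\to0$ in Eq.~(\ref{uniform}), we obtain
\begin{equation}
\|\Gamma f\|\le C\delta\|f\|_4\qquad(f\in\X). \label{defect}
\end{equation}
Nonnegative functions also satisfy a local lower bound. If $0\le u\in\X$, then
$(1-\chi_x)u$ is nonnegative and vanishes near $x$. Hence
$\Gamma_tu(\omega)\ge\Gamma_t(\chi_xu)(\omega)
\ge-C\|\chi_xu\|_4\Delta_t(\omega)$. By Eq.~(\ref{early}), for $m\ge m_0$ and
almost everywhere,
\begin{equation}
\Gamma P_sg\ge-C[g]_m\,w_m^3\,\Delta\qquad(0\le g\in\Sp,\ 0<s\le\tau).
\label{lower}
\end{equation}

On $\X$, the operator $P_s$ is a contraction for each norm $\|\cdot\|_j$, and
$s\mapsto P_sf$ is smooth in each of them. In view of Eq.~(\ref{defect}) we
can differentiate $Q_{t-s}P_sf$ in $L^2(\mu)$, which gives
\begin{equation}
(Q_t-P_t)f=\int_0^tQ_{t-s}\,\Gamma P_sf\,ds\qquad(f\in\X). \label{duhamel}
\end{equation}
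Put $h=\tau/2$. For $f\in\Sp\cap L^2(\mu)$ we split
\begin{equation}
(Q_\tau-P_\tau)f=Uf+Vf,\qquad Uf=Q_h(Q_h-P_h)f,\qquad Vf=(Q_h-P_h)P_hf.
\label{split}
\end{equation}
The second term is easy to bound. With $\Psi(s)=\Gamma P_{h+s}f$,
Eq.~(\ref{duhamel}) reads $Vf=\int_0^hQ_{h-s}\Psi(s)\,ds$. Integration by
parts gives
\[
BVf=\Psi(h)-Q_h\Psi(0)-\int_0^hQ_{h-s}\,\Gamma LP_{h+s}f\,ds .
\]
From Eqs.~(\ref{late}) and (\ref{defect}) we conclude that
\begin{equation}
\|Vf\|\le\|AVf\|\le C\delta\,[f]_\infty . \label{V}
\end{equation}

\subsubsection{Large jumps}

The term $Uf$ is more delicate. The alternative might jump very far just
before it is observed, to a region where polynomial approximation is poor. We
control this possibility with Eq.~(\ref{lower}) and the matching of high even
moments. Fix an integer $\ell\ge4/\theta$, with $\theta$ as in
Lemma~\ref{semigroup}(b).

\begin{lemma}\label{jumps}
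(a) Let $m\ge m_0$ and $N\ge4\ell m$. Then $\|Uf\|\le C\delta[f]_m$ for all
$f\in\Sp$ with $[f]_m<\infty$, and $C$ does not depend on $m$.

(b) For each $r\in\Sp$ there are $N_r$ and $C_r$ such that
$\|A^2Ur\|\le C_r\delta$ whenever $N\ge N_r$.
\end{lemma}

\begin{proof}
(a) We first prove that
\begin{equation}
\|Q_h(w_m^3\Delta)\|\le C\delta . \label{hyper}
\end{equation}
Let $\mathbf 1_i$ be the indicator of $i\le x<i+1$. The polynomial
$w_m^{2\ell}$ has degree $4\ell m$, so
$Q_\tau w_m^{2\ell}=P_\tau w_m^{2\ell}\le P_\tau w_\infty^{2\ell}\le C$. Hence
$Q_\tau\mathbf 1_i\le Cw_m(i)^{-2\ell}$. The Cauchy-Schwarz inequality gives
$(Q_\tau(\mathbf 1_i\Delta))^2\le Q_\tau\mathbf 1_i\cdot Q_\tau\Delta^2$, and
integration yields $\|Q_\tau(\mathbf 1_i\Delta)\|\le Cw_m(i)^{-\ell}\delta$.
By Lemma~\ref{semigroup}(b),
$\|Q_h(\mathbf 1_i\Delta)\|\le Cw_m(i)^{-4}\delta$. The left side of
Eq.~(\ref{hyper}) is therefore at most
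$C\delta\sum_iw_m(i)^{-1}\le C\delta\sum_iw_1(i)^{-1}$, as required.

Let $0\le g\in\Sp$ with $[g]_m<\infty$. By Eq.~(\ref{early}) and dominated
convergence, $P_\epsilon g\to g$ in $L^2(\mu)$ as $\epsilon\to0$. Applying
Eq.~(\ref{duhamel}) to $P_\epsilon g$ with $t=h-\epsilon$, we find
\[
Ug=\lim_{\epsilon\to0}\int_\epsilon^hQ_{h-s}\,Q_h\Gamma P_sg\,ds .
\]
The $Q_t$ are positive contractions. Equations~(\ref{lower}) and (\ref{hyper})
therefore bound the negative part of $Ug$:
\[
\|(Ug)^-\|\le C\delta\,[g]_m .
\]
Now let $[f]_m=1$. The functions $g_\pm=w_m\pm f$ are nonnegative, with
$[g_\pm]_m\le3$, and
\[
|Uf|\le|Uw_m|+(Ug_+)^-+(Ug_-)^- .
\]
Since $w_m$ is a polynomial of degree at most $N$, Eqs.~(\ref{match}) and
(\ref{split}) give $Uw_m=-Vw_m$. By Eq.~(\ref{V}), this has norm at most
$C\delta$.

(b) Write $r=\sum_{i\in\mathbb Z}r_i$, using a partition of unity formed by
the integer translates of one nonnegative smooth bump. For some $M$ that
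depends on $r$,
\[
\|r_i\|_4\le C_r(1+|i|)^M,\qquad[r_i]_m\le C_{r,m}(1+|i|)^{M-2m}.
\]
Fix $m\ge\max(m_0,M+2)$ with $[r]_m<\infty$, and take $N\ge4\ell m$. Part (a)
gives $\|Ur_i\|\le C_r\delta(1+|i|)^{M-2m}$. Lemma~\ref{semigroup}(a) and
Eqs.~(\ref{defect}) and (\ref{duhamel}) give
\[
\|A^4Ur_i\|\le C\|(Q_h-P_h)r_i\|\le C_r\delta(1+|i|)^M.
\]
By the interpolation inequality of Lemma~\ref{semigroup}(a),
$\|A^2Ur_i\|\le C_r\delta(1+|i|)^{-2}$, which is summable. Dominated
convergence shows that $\sum_iUr_i=Ur$ in $L^2(\mu)$. As $A^2$ is closed, the
claim follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{main}}

Fix $k\in\{1,2,3,4\}$ and $\eta>0$, and let
$u=(Q_\tau-P_\tau)\phi_k=(Q_\tau-e^{-\lambda_k\tau})\phi_k$. Let
$r=\phi_k-p$ and $\tilde r=\phi_k-\tilde p$, where $p$ and $\tilde p$ are
polynomials to be chosen. For $N$ large, Eq.~(\ref{match}) gives
\[
u=Ur+Vr=U\tilde r+V\tilde r .
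\]
For $\beta>0$, the operator $J=\beta(\beta+A)^{-1}$ satisfies $\|1-J\|\le2$
and $\|AJ\|\le2\beta$. We separate slow and fast components by writing
\[
Au=AJ\,(U\tilde r+V\tilde r)+(\beta+A)^{-1}A^2Ur+(1-J)AVr .
\]
By Lemma~\ref{jumps} and Eq.~(\ref{V}), for $N$ large in terms of $p$,
$\tilde p$ and $m$,
\begin{equation}
\|Au\|\le\Big(C\beta\,[\tilde r]_m+\frac{C_r}{\beta}+C[r]_\infty\Big)\delta .
\label{closing}
\end{equation}
We make the choices in the following order. First take $p$ with
$C[r]_\infty<\eta$. Then take $\beta$ with $C_r/\beta<\eta$. Next take
$\tilde p$ with $C\beta[\tilde r]_\infty<\eta$, and $m\ge m_0$ so large that
$C\beta[\tilde r]_m<\eta$. Finally choose $N$. None of these choices involves
the alternative, and they give $\|Au\|\le3\eta\delta$.

Since $K\lambda_k\tau<2\pi$, Lemma~\ref{semigroup}(c) applies:
\[
\|\Gamma\phi_k\|=\|(B-\lambda_k)\phi_k\|\le C\|Au\|\le3C\eta\,\delta .
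\]
Summing over $k$, we get $\delta\le12C\eta\,\delta$. For $\eta<1/(12C)$ this
forces $\delta=0$.

Equations~(\ref{defect}) and (\ref{duhamel}) now give $Q_tf=P_tf$ almost
everywhere, for all $t$ and all $f\in C_c^\infty(\R)$. Hence $Y$ is a Markov
process with the transition function of the diffusion. Being stationary, it
has the law $\pi$. \hfill$\square$

\section{Compact state spaces}

On a compact state space, polynomial approximation is uniform. Under detailed
balance this gives a stronger conclusion, in any dimension. Let
$M\subset\R^d$ be a compact, connected, smooth submanifold without boundary,
such as a circle, a torus or a sphere. Let $L$ be a smooth elliptic diffusion
generator on $M$, reversible for a smooth positive density. KM coefficients
are formed with the coordinates of $\R^d$, and alternatives take values in
$M$.

\begin{theorem}\label{compact}
There are $N$, $q$, $\Lambda$ and $C$, depending only on $M$ and $L$, with the
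following property. For any $\tau>0$ and any alternative with detailed
balance, put
\[
\varepsilon=e^{\Lambda\tau}\max_{|\alpha|\le N}\|(Q_\tau-P_\tau)x^\alpha\| .
\]
Then, for $f\in C^q(M)$ and $0<s\le\tau$,
\begin{equation}
\|(Q_s-P_s)f\|\le C\|f\|_{C^q}\big(s\sqrt\varepsilon+\varepsilon\big).
\label{stable}
\end{equation}
In particular, an alternative with detailed balance that matches to order $N$
at any one lag is the diffusion.
\end{theorem}

\begin{proof}
Let $\phi_0=1,\phi_1,\dots$ be an orthonormal eigenbasis of $-L$, with
eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. By elliptic estimates and Weyl's
law there is $q$ such that, for $f=\sum_if_i\phi_i$,
\begin{equation}
\sum_i|f_i|\,\|\phi_i\|_{C^4}\le C\|f\|_{C^q}. \label{wiener}
\end{equation}
Put $E_t=Q_t-P_t$ and $e_t=\sup\{\|E_tf\|:\|f\|_{C^4}\le1\}<\infty$.

Extend $f$ to $\R^d$ with comparable $C^4$ norm. Its cubic Taylor remainder at
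$x$ is bounded by $C\|f\|_{C^4}\,g_x$, where $g_x(y)=|y-x|^4$. Thus $E_t$ of
the remainder, evaluated at $\omega$, is bounded by $C\|f\|_{C^4}$ times
$(Q_t+P_t)g_x=E_tg_x+2P_tg_x$. As $g_x(x)=Lg_x(x)=0$, we have
$P_tg_x(x)\le Ct^2$. Hence
\[
e_t\le C\Big(\sum_{|\alpha|\le4}\|E_tx^\alpha\|+t^2\Big).
\]
Approximate these monomials in $C^4$ by finite sums of eigenfunctions, and
absorb the errors in the left side. We obtain $J$ and $C_1$, depending only on
$M$ and $L$, such that
\begin{equation}
e_t\le C_1\Big(\max_{j\le J}\|E_t\phi_j\|+t^2\Big). \label{et}
\end{equation}

There are polynomials $p_j$, $0\le j\le J$, with
\begin{equation}
p_j=\phi_j+\sum_{i>J}c_{ji}\phi_i,\qquad
\sum_{i>J}|c_{ji}|\,\|\phi_i\|_{C^4}\le\frac1{2C_1}. \label{pj}
\end{equation}
Indeed, approximate $\phi_0,\dots,\phi_J$ by polynomials in $C^q$. The matrix
of their first $J+1$ coefficients is close to the identity. Recombining them
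with its inverse and using Eq.~(\ref{wiener}) gives Eq.~(\ref{pj}). We set
$N=\max_j\deg p_j$ and $\Lambda=\lambda_J$.

Let $0<t\le\tau$, $a=\tau/t\ge1$ and $v_i=e^{-\lambda_it}$. The divided
difference
\[
k(u,v)=\frac{u^a-v^a}{u-v}=a\int_0^1\big(\sigma u+(1-\sigma)v\big)^{a-1}d\sigma
\]
is nondecreasing in both variables. For $u\in[0,1]$ and $j\le J<i$ it follows
that
\begin{equation}
0\le k(u,v_i)\le k(u,v_j),\qquad k(u,v_j)\ge v_j^{a-1}\ge e^{-\Lambda\tau}.
\label{monotone}
\end{equation}
By detailed balance, $Q_t$ is self-adjoint with spectrum in $[0,1]$, and
$Q_t^a=Q_\tau$. Therefore $E_\tau\phi_i=k(Q_t,v_i)E_t\phi_i$, and
\[
k(Q_t,v_j)E_t\phi_j=E_\tau p_j-\sum_{i>J}c_{ji}\,k(Q_t,v_i)E_t\phi_i .
\]
Invert $k(Q_t,v_j)$ by the spectral theorem. Equations~(\ref{pj}) and
(\ref{monotone}) give $\|E_t\phi_j\|\le C\varepsilon+e_t/(2C_1)$. Substituting
in Eq.~(\ref{et}), we find
\[
e_t\le C(\varepsilon+t^2)\qquad(0<t\le\tau).
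\]

Finally, take $t=s/l$ with $l$ a positive integer. Then
$E_sf=\sum_{i=0}^{l-1}Q_t^{\,l-1-i}E_tP_{it}f$, and
$\|P_{it}f\|_{C^4}\le C\|f\|_{C^q}$ by Eq.~(\ref{wiener}). Thus
$\|E_sf\|\le C\|f\|_{C^q}(l\varepsilon+s^2/l)$. We take
$l=\lceil s/\sqrt\varepsilon\,\rceil$, or let $l\to\infty$ if $\varepsilon=0$.
\end{proof}

This clarifies the independence limit of Ref.~\cite{AQ} in the compact,
reversible setting. However large $\tau$ becomes, the same $N$ coefficients
identify the process. What deteriorates is the precision with which they must
be known. An exponential factor in $\varepsilon$ is unavoidable, since the
alternative $Q_t=P_{2t}$ has moment errors of order at most
$e^{-\lambda_1\tau}$.

\section{Final remarks}

We have shown that the comparison of finite-time coefficients proposed in
Ref.~\cite{AQ} becomes conclusive at a finite order, for the diffusions of
Eq.~(\ref{hyp}) and competing processes with detailed balance. Agreement at
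one lag then fixes the drift and the noise intensity and excludes jumps of
every size. The same holds for irreversible competitors with
$K\lambda_4\tau<2\pi$. For linear drift and quadratic noise, under the moment
assumptions of Proposition~\ref{linear}, Pawula's order four is enough. An
unrestricted Markov process, in contrast, can use an internal clock to imitate
the Ornstein-Uhlenbeck process to any finite order.

The results also bear on the Markov hypothesis itself. Suppose that $Y$ is an
observable of a reversible Markov system and has $2N$ finite moments. Suppose
that its moments, conditioned on $Y_0$ alone, equal $m_k=P_\tau x^k$ for
$k\le N$. Expanding the square and using the symmetry of $Q_\tau$, we find
\[
\|Q_\tau x^k-m_k\|^2=\E\big[Y_0^kY_{2\tau}^k\big]-\E\big[m_k(Y_0)^2\big].
\]
If these $N$ observable numbers vanish, Eq.~(\ref{match}) holds. With $N$ as
in Theorem~\ref{main}, it follows that $Y$ is Markovian and is the diffusion.

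Our statements concern exact conditional moments, known as functions of the
initial value, and we have not studied their estimation from a finite record.
The order $N$ comes from polynomial approximation of the relaxation modes, and
we have not evaluated it for any nonlinear model. We do not know whether one
order serves for all the diffusions of Eq.~(\ref{hyp}), or whether it can be
chosen independently of $\tau$ on the line.

\begin{thebibliography}{99}

\bibitem{risken} H. Risken, \textit{The Fokker-Planck Equation} (Springer,
Berlin, 1984).

\bibitem{siegert} S. Siegert, R. Friedrich, and J. Peinke, Phys. Lett. A
\textbf{243}, 275 (1998).

\bibitem{pawula} R. F. Pawula, Phys. Rev. \textbf{162}, 186 (1967).

\bibitem{AQ} C. Anteneodo and S. M. Duarte Queir\'os, Phys. Rev. E
\textbf{82}, 041122 (2010); arXiv:1010.0854.

\bibitem{riera} C. Anteneodo and R. Riera, Phys. Rev. E \textbf{80}, 031103
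(2009).

\bibitem{lade} S. J. Lade, Phys. Lett. A \textbf{373}, 3705 (2009).

\bibitem{gorjao} L. Rydin Gorj\~ao, D. Witthaut, K. Lehnertz, and P. G. Lind,
Entropy \textbf{23}, 517 (2021).

\bibitem{honisch} C. Honisch and R. Friedrich, \textit{Estimation of
Kramers-Moyal coefficients at low sampling rates}, arXiv:1102.5264.

\bibitem{jacod} Y. A\"{\i}t-Sahalia and J. Jacod, Ann. Statist. \textbf{37},
184 (2009).

\bibitem{lehnertz} K. Lehnertz, L. Zabawa, and M. R. Rahimi Tabar, New J.
Phys. \textbf{20}, 113043 (2018).

\bibitem{HS} L. P. Hansen and J. A. Scheinkman, Econometrica \textbf{63}, 767
(1995).

\bibitem{HST} L. P. Hansen, J. A. Scheinkman, and N. Touzi, J. Econometrics
\textbf{86}, 1 (1998).

\bibitem{sahalia} Y. A\"{\i}t-Sahalia, J. Finance \textbf{57}, 2075 (2002).

\bibitem{isakov} V. Isakov, Comm. Pure Appl. Math. \textbf{44}, 185 (1991).

\bibitem{lin} C.-L. Lin and Y.-H. Lin, \textit{Global recovery of a scalar
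diffusivity from a single final state}, arXiv:2610.32063.

\bibitem{triki} F. Triki, \textit{Coefficient identification in parabolic
equations with final data}, arXiv:2005.05193.

\bibitem{szab} P. J. Szab{\l}owski, \textit{Stationary, Markov, stochastic
processes with polynomial conditional moments and continuous paths},
arXiv:2206.11798.

\bibitem{korovkin} P. P. Korovkin, \textit{Linear Operators and Approximation
Theory} (Hindustan, Delhi, 1960).

\bibitem{kato} T. Kato, \textit{Perturbation Theory for Linear Operators}
(Springer, Berlin, 1976), Secs. V.3 and IX.1.

\bibitem{KR} R. R. Kallman and G.-C. Rota, in \textit{Inequalities II}
(Academic Press, New York, 1970), p. 187.

\bibitem{haase} M. Haase, \textit{The Functional Calculus for Sectorial
Operators} (Birkh\"auser, Basel, 2006).

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \textit{Markov Processes:
Characterization and Convergence} (Wiley, New York, 1986), Chaps. 4 and 5.

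\bibitem{phillips} P. C. B. Phillips, J. Econometrics \textbf{1}, 351 (1973).

\bibitem{crum} M. M. Crum, Quart. J. Math. \textbf{6}, 121 (1955).

\bibitem{krein} M. G. Krein and M. A. Rutman, Uspekhi Mat. Nauk \textbf{3},
no. 1, 3 (1948).

\bibitem{koosis} P. Koosis, \textit{The Logarithmic Integral I} (Cambridge
University Press, Cambridge, 1988), Chap. VI.

\end{thebibliography}

\end{document}
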